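# On replacing global by local subproblem solutions in augmented Lagrangian methods for mathematical programming with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Augmented Lagrangian methods based on an NCP function find global solutions of mathematical programs with complementarity constraints (MPCC) if their nonconvex subproblems are solved globally. We study when approximate stationary points of the subproblems are enough. We consider bounded multipliers and a class of NCP functions that contains the Fischer–Burmeister function and a family of Kanzow–Yamashita–Fukushima functions. For affine constraints, some function in the class makes all feasible limit points globally optimal, for all convex objectives, if and only if the relaxed program of the MPCC is the same at all feasible points. A function $\phi$ in the class achieves this on all such problems if and only if $\phi(|t|,|t|)/\phi(1,t)\to0$ as $t\to0$. The Kanzow–Yamashita–Fukushima family passes this test and the Fischer–Burmeister function fails it. We then treat programs with upper-level variables whose objective and side constraints are convex in the lower-level variables, and whose lower level is a sufficient linear or an analytic monotone complementarity problem. For these we give a method that searches globally over the upper-level variables only, which range over a compact set. If its trial points stay bounded, all its limit points are global solutions.

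**Keywords** Mathematical program with complementarity constraints · Augmented Lagrangian methods · NCP functions · Sufficient matrices · Convergence to global solution

## 1 Introduction

We study the mathematical program with complementarity constraints (MPCC)

$$\begin{aligned}\min\ & f(x)\\ \text{s.t.}\ & G_i(x)\ge0,\ H_i(x)\ge0,\ G_i(x)H_i(x)=0,\quad i=1,\ldots,m,\\ & g_j(x)\le0,\quad j=1,\ldots,l,\\ & x\in X,\end{aligned}$$

in which all functions are continuously differentiable on $\mathbb R^n$ and $X$ is closed and convex. An equation is treated as two inequalities. The feasible set is denoted by $S$ and is assumed nonempty.

An NCP function converts each complementarity condition into one equation, to which an augmented Lagrangian can be applied [25]. Luo, Sun, Xu and Wu [17] proved that four variants of this method have only globally optimal limit points. Related results for general nonconvex programs appear in [3,7]. The choice of NCP function plays no role in [17], but every subproblem must be solved to near-global optimality. This is a heavy demand, because the subproblems can be nonconvex even when $f$ and $S$ are convex.

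With local subproblem solvers, the known conclusions concern stationarity. Under constraint qualifications, augmented Lagrangian methods produce C-stationary points [13] or M-stationary points [2,10,14]. B-stationary points are obtained by methods that explicitly change the complementarity branch [4,12,19]. M-stationarity does not imply optimality even for a linear objective and a monotone linear complementarity constraint (Example 1). Convex optimization over the solution set of a monotone problem can be handled by regularization methods that preserve convexity or monotonicity [16,22]. These properties are generally lost in an NCP reformulation.

This paper asks: *for which problems, and for which NCP functions, does the method still converge to a global solution when its subproblems are solved only to approximate stationarity?* We work with Rockafellar's augmented Lagrangian and with the *regular* NCP functions defined in Sect. 2. Such a function is called *flat* if $\phi(|t|,|t|)/\phi(1,t)\to0$ as $t\to0$. Let $R(w)$ be the feasible set of the relaxed program [21] at $w\in S$. The results are as follows.

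1. Let the constraints be affine, $X$ polyhedral, the multipliers bounded and $\phi$ flat. A feasible limit point $\bar x$ is guaranteed to be as good as a given $z\in S$, for every convex objective, exactly when $R(\bar x)\subseteq R(z)$. No regular NCP function guarantees more (Theorem 1).
2. In this setting, local solves therefore suffice exactly when $R$ is constant on $S$. A regular function that is not flat already fails on a monotone problem in two variables (Theorem 2).
3. The condition on $R$ holds for every solvable linear complementarity problem (LCP) with a sufficient matrix. If there are no other constraints, feasibility of the limit points is automatic (Theorem 4).
4. Constancy of $R$ forces $S$ to be convex, so it usually fails in the presence of upper-level variables. Global search over these variables alone is enough if the lower level is a sufficient LCP or is analytic and monotone, the remaining data are convex in the lower-level variables, and the trial points stay bounded (Theorem 5). Analyticity cannot be weakened to $C^\infty$ smoothness.

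No constraint qualification, strict complementarity or uniqueness of the lower-level solution is assumed. The proofs rest on one estimate: between an iterate and a suitable feasible point, the penalty term satisfies the convexity inequality up to an error that is small relative to its own gradient.

Section 2 defines the NCP functions. Section 3 analyzes the basic scheme, and Sect. 4 derives the two characterizations. Section 5 allows unbounded multipliers. Section 6 treats sufficient and monotone constraints, and Sect. 7 adds upper-level variables. Section 8 concludes.

## 2 Regular and flat NCP functions

This section fixes the augmented Lagrangian and the class of NCP functions. Recall that $\phi:\mathbb R^2\to\mathbb R$ is an NCP function if its zero set is $\{(a,b): a\ge0,\ b\ge0,\ ab=0\}$. Let $\Phi_i(x)=\phi(G_i(x),H_i(x))$ and $[t]_+=\max\{t,0\}$, and define

$$L(x,\mu,\lambda,c)=f(x)-\mu^T\Phi(x)+\frac c2\|\Phi(x)\|^2+\frac1{2c}\left(\|[\lambda+cg(x)]_+\|^2-\|\lambda\|^2\right).\tag{1}$$

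Then $L(x,0,0,c)=f(x)+c\Psi(x)$, where

$$\Psi(x)=\tfrac12\|\Phi(x)\|^2+\tfrac12\|[g(x)]_+\|^2 .$$

Put $\psi=\frac12\phi^2$, denote its partial derivatives by $\psi_a,\psi_b$, and let $\mathbb R^2_{++}$ be the open positive quadrant. We call $\phi$ *regular* if:

(A1) $\phi$ is locally Lipschitz, $\psi$ is continuously differentiable, and $\psi(a,b)=\psi(b,a)$;

(A2) $\psi_a,\psi_b>0$ on $\mathbb R^2_{++}$, $\psi_a,\psi_b\le0$ elsewhere, and $a\psi_a+b\psi_b\ge\psi$ everywhere;

(A3) on each bounded set, $|a\psi_a|+|b\psi_b|\le K\psi$ for some constant $K$;

(A4) if $0<b\le a$, then $b\psi_b(a,b)\ge\psi(a,b)$ and $\liminf_{t\downarrow0}t\psi_a(ta,tb)/\psi(t,t)>0$.

A regular function is *flat* if

$$\lim_{t\to0}\frac{\phi(|t|,|t|)}{\phi(1,t)}=0.\tag{2}$$

The Fischer–Burmeister function $\phi^{\rm FB}(a,b)=a+b-\sqrt{a^2+b^2}$ is regular. It is nondecreasing in each variable and positively homogeneous. Condition (A3) follows from $|a\phi^{\rm FB}_a|\le2|\min\{a,b\}|$ and $|\phi^{\rm FB}|\ge(2-\sqrt2)|\min\{a,b\}|$. Condition (A4) follows from homogeneity and $b\phi^{\rm FB}_b-a\phi^{\rm FB}_a=(a-b)\phi^{\rm FB}/\sqrt{a^2+b^2}$. This function is not flat.

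For $p>1$, consider the Kanzow–Yamashita–Fukushima function [15]

$$\phi^{\rm KYF}(a,b)=[ab]_+^p+[-\phi^{\rm FB}(a,b)]_+^p.\tag{3}$$

It is nonnegative and continuously differentiable, and it equals $(ab)^p$ on $\mathbb R^2_{++}$. Its two terms are homogeneous of degrees $2p$ and $p$, and the bounds above show that it is regular. It is flat because $\phi^{\rm KYF}(|t|,|t|)=|t|^{2p}$ and

$$\phi^{\rm KYF}(a,b)\ge\max\{[-a]_+,[-b]_+,[ab]_+\}^p.\tag{4}$$

Another flat function, of the type considered in [18], is $([ab]_+^2+[-a]_+^2+[-b]_+^2)^{1/2}$. It yields the usual quadratic penalty for $a\ge0$, $b\ge0$, $ab\le0$.

Let $\phi$ be regular and put $D(t)=\psi(t,t)$. By (A3) and (A4), $2D(t)\le tD'(t)\le KD(t)$ on $(0,1]$. Hence $D(t)/t^2$ is nondecreasing there, and

$$D(Nt)\le N^KD(t)\qquad(N\ge1,\ 0<Nt\le1).\tag{5}$$

By (A4), $\psi(a,b)/b$ is nondecreasing in $b\in(0,a]$. Therefore

$$\psi(a,b)\le ab\,D(s)/s^2\qquad(0<a,b\le s\le1).\tag{6}$$

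Integrating $|\psi_a|/\psi\le K/a$ shows that, for $a$ in a compact subset of $(0,\infty)$ and bounded $b$,

$$C^{-1}\psi(1,b)\le\psi(a,b)\le C\psi(1,b).\tag{7}$$

Here and below $C$ denotes a positive constant. We write $s_k\le o(t_k)$ if $s_k\le\eta_kt_k$ for some $\eta_k\to0$.

**Lemma 1** *Let $\phi$ be flat. Then $D(t)=o(t^2)$ as $t\downarrow0$. Suppose that $(a_k,b_k)\to(\bar a,\bar b)$, $0<\rho_k\to0$ and $\psi(a_k,b_k)\le D(\rho_k)$. Then:*

(i) *$\min\{a_k,b_k\}\le\rho_k$ and $[-a_k]_++[-b_k]_+=o(\rho_k)$;*

(ii) *if $\bar a>0$, then $b_k=o(\rho_k)$;*

(iii) *if $b_k=o(\rho_k)$, then $\psi_a(a_k,b_k)\le o(D(\rho_k)/\rho_k)$.*

*Proof* The first claim follows from (2), since $\phi(1,t)=O(|t|)$.

We next show that a bounded sequence with $\psi(1,t_k)=O(D(\rho_k))$ satisfies $t_k=o(\rho_k)$. Such a sequence tends to $0$, so $D(|t_k|)=o(D(\rho_k))$ by (2). On the other hand, $|t_k|\ge\delta\rho_k$ with $0<\delta<1$ would give $D(|t_k|)\ge\delta^KD(\rho_k)$ by (5).

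This observation and (7) prove (ii). Let $A\ge1$ bound all $a_k$. If $b_k<0$, then $\psi(a_k,b_k)\ge\psi(A,b_k)\ge C^{-1}\psi(1,b_k)$ by (A2) and (7). Thus $[-b_k]_+=o(\rho_k)$, and likewise for $a_k$. On $\mathbb R^2_{++}$ we have $D(\min\{a,b\})\le\psi(a,b)$, which completes (i).

In (iii), only indices with $a_k,b_k>0$ matter. Fix $N\ge1$. If $a_k\ge N\rho_k$, then (A3) gives $\psi_a\le(K/N)D(\rho_k)/\rho_k$. Otherwise, for large $k$, (A3), (5) and (6) give

$$\psi_a(a_k,b_k)\le Kb_k\frac{D(N\rho_k)}{(N\rho_k)^2}\le KN^{K-2}\,\frac{b_k}{\rho_k}\,\frac{D(\rho_k)}{\rho_k}.$$

Let $k\to\infty$ and then $N\to\infty$. □

## 3 Basic scheme with local solution of the subproblems

We now replace global minimization of (1) by a first-order stopping test. The normal cone to $X$ at $x$ is denoted by $N_X(x)$.

**Algorithm 1** (Basic method with local solves)

*Step 0.* (Initialization) Choose tolerances $\epsilon_k\to0$ and set $k=1$.

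*Step 1.* (Parameter selection) Choose $\mu^k\in\mathbb R^m$, $\lambda^k\in\mathbb R^l_+$ and $c_k>0$ by any rule for which $c_k\to\infty$. If $\phi$ is not continuously differentiable, take $\mu^k=0$.

*Step 2.* (Local solve) Find $x^k\in X$ with
$$\operatorname{dist}\left(-\nabla_xL(x^k,\mu^k,\lambda^k,c_k),\,N_X(x^k)\right)\le\epsilon_k.\tag{8}$$

*Step 3.* Increase $k$ by one and return to Step 1.

A *run* is any sequence of tolerances, parameters and points that complies with these steps. The safeguarding and normalization strategies of [17] both keep the multipliers bounded.

**Assumption 1** The maps $G,H,g$ are affine and $X$ is a polyhedron.

For $w\in S$, the feasible set of the relaxed program at $w$ is the polyhedron

$$R(w)=\{x\in X:\ g(x)\le0,\ G(x)\ge0,\ H(x)\ge0,\ G(w)^TH(x)+H(w)^TG(x)=0\}.$$

Given the sign constraints, the last equation says that $H_i(x)=0$ when $G_i(w)>0$, and $G_i(x)=0$ when $H_i(w)>0$. Clearly $w\in R(w)$. If $z\in S\cap R(w)$, then the segment $[w,z]$ lies in $S$.

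We shall use Hoffman's bound [11]: the distance to the solution set of a fixed solvable system of linear equations and inequalities is at most a constant times the largest violation.

**Lemma 2** *Let Assumption 1 hold, let $\phi$ be flat, and let $\bar x,z\in S$ satisfy $R(\bar x)\subseteq R(z)$. If $x^k\in X$, $x^k\to\bar x$ and $v^k\in\nabla\Psi(x^k)+N_X(x^k)$, then*

$$\Psi(x^k)+(v^k)^T(z-x^k)\le o(\|v^k\|).\tag{9}$$

*Proof* It is enough to show that every subsequence has a further subsequence satisfying (9). If $\Psi(x^k)=0$, then $\nabla\Psi(x^k)=0$ and the left side is nonpositive. We may therefore assume $\Psi(x^k)=D(\rho_k)$ with $0<\rho_k\to0$.

Drop the index $k$. Put $a_i=G_i(x)$ and $b_i=H_i(x)$, and let $\psi_i,\alpha_i,\beta_i$ be the values of $\psi,\psi_a,\psi_b$ at $(a_i,b_i)$. Lemma 1 applies to every pair, and $\|[g(x)]_+\|\le\sqrt{2D(\rho)}=o(\rho)$. For every $w\in S$,

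$$v^T(x-w)\ge\sum_{i=1}^m\left[\alpha_i(a_i-G_i(w))+\beta_i(b_i-H_i(w))\right]+\|[g(x)]_+\|^2.\tag{10}$$

We first prove that

$$D(\rho)/\rho=O(\|v\|).\tag{11}$$

By Lemma 1(i), we can pass to a subsequence on which each ratio $a_i/\rho$, $b_i/\rho$ is bounded or tends to $+\infty$. At least one ratio in each pair is bounded. Let $B$ be the set of points of $X$ at which $g\le0$, $G\ge0$, $H\ge0$, and all $G_i,H_i$ with bounded ratio vanish. Then $\bar x\in B\subseteq S$, and $x$ violates the constraints of $B$ by $O(\rho)$. Hoffman's bound gives $w\in B$ with $\|x-w\|=O(\rho)$.

Consider the $i$th bracket in (10) for this $w$. If both ratios are bounded, it equals $\alpha_ia_i+\beta_ib_i\ge\psi_i$. Otherwise, by symmetry, let $a_i/\rho\to\infty$, so that $H_i(w)=0$. By (A3),

$$|\alpha_i(a_i-G_i(w))|\le K\psi_i\,O(\rho)/a_i=o(1)\,\psi_i.$$

Moreover $\beta_ib_i\ge\psi_i$. This follows from (A4) if $b_i>0$, and from (A2) and $\alpha_ia_i\le0$ if $b_i\le0$. Hence (10) gives $(1-o(1))D(\rho)\le\|v\|\,O(\rho)$, which proves (11).

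Next, by Lemma 1(i) and (ii), $x$ violates the constraints of $R(\bar x)$ by $o(\rho)$. Thus $\operatorname{dist}(x,R(\bar x))=o(\rho)$. Suppose that $G_i(z)>0$. Then $H_i$ vanishes on $R(z)$, hence on $R(\bar x)$, and so $b_i=o(\rho)$. Lemma 1(iii) and (11) yield $\alpha_i\le o(\|v\|)$. In the same way, $H_i(z)>0$ implies $\beta_i\le o(\|v\|)$. Taking $w=z$ in (10) and using (A2), we obtain

$$\Psi(x)+v^T(z-x)\le\sum_{i=1}^m\left[\alpha_iG_i(z)+\beta_iH_i(z)\right]\le o(\|v\|).\qquad\square$$

**Theorem 1** *Let Assumption 1 hold, let $\phi$ be regular, and let $\bar x,z\in S$.*

(i) *Suppose that $\phi$ is flat and $R(\bar x)\subseteq R(z)$. If $\bar x$ is a limit point of a run with bounded multipliers, then $\nabla f(\bar x)^T(z-\bar x)\ge0$. In particular, $f(\bar x)\le f(z)$ if $f$ is convex.*

(ii) *Suppose that $R(\bar x)\not\subseteq R(z)$. Then there are a strongly convex quadratic objective with $f(z)<f(\bar x)$ and a run with zero multipliers that converges to $\bar x$.*

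*Proof* (i) Pass to a subsequence with $x^k\to\bar x$. Put $e^k=[\lambda^k+c_kg(x^k)]_+-[c_kg(x^k)]_+$, so that $0\le e^k\le\lambda^k$. By (8), there are $v^k\in\nabla\Psi(x^k)+N_X(x^k)$ with

$$\nabla f(x^k)-\Phi'(x^k)^T\mu^k+\sum_je_j^k\nabla g_j+c_kv^k\to0,\tag{12}$$

where the second term is absent if $\phi$ is not continuously differentiable. Multiply (12) by $z-x^k$ and consider the last three terms.

By (12), $c_kv^k$ is bounded, so Lemma 2 gives $c_k(v^k)^T(z-x^k)\le o(1)$. If $g_j(\bar x)<0$, then $e_j^k=0$ for large $k$. If $g_j(\bar x)=0$, then $e_j^k\nabla g_j^T(z-x^k)\le-e_j^kg_j(x^k)\to0$. Finally, $\bar x\in R(z)$, so $\Phi$ vanishes on $[\bar x,z]$. When the second term is present, this gives $\Phi'(x^k)(z-x^k)\to0$. The assertion follows in the limit.

(ii) *Case 1: $z\notin R(\bar x)$.* The affine function $h(x)=G(\bar x)^TH(x)+H(\bar x)^TG(x)$ vanishes on $S$ near $\bar x$, and $h(z)>0$. Take $f=-h+\theta\|x-\bar x\|^2$, with $\theta>0$ so small that $f(z)<0=f(\bar x)$. Then $\bar x$ is a strict local minimizer of $f$ on $S$. The minimizers of $f+c\Psi$ over the intersection of $X$ with a small closed ball around $\bar x$ therefore converge to $\bar x$ as $c\to\infty$. For large $c$ they are local minimizers over $X$, and they form the required run.

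*Case 2: $z\in R(\bar x)$.* Choose $w\in R(\bar x)\setminus R(z)$. After exchanging $G_i$ and $H_i$ if necessary, some index $i$ has $G_i(z)>0$ and $H_i(w)>0$. Replacing $w$ by $(w+z)/2$, we also have $G_i(w)>0$. Since $w\in R(\bar x)$, pair $i$ is biactive at $\bar x$, that is, $G_i(\bar x)=H_i(\bar x)=0$.

Let $x(t)=\bar x+t(w-\bar x)\in R(\bar x)$ for $0<t\le1$. A pair that is not biactive at $\bar x$ is complementary at $x(t)$ and contributes nothing to $\Psi$ or $\nabla\Psi$. A biactive pair $j$ equals $t(G_j(w),H_j(w))\ge0$. By (A2), (A3) and (5), as $t\downarrow0$,

$$\Psi(x(t))=O(D(t)),\qquad\|\nabla\Psi(x(t))\|=O(D(t)/t).\tag{13}$$

By (A2), (A4) and (5), for small $t$,

$$\nabla\Psi(x(t))^T(z-\bar x)\ge\psi_a(tG_i(w),tH_i(w))\,G_i(z)\ge C^{-1}D(t)/t.$$

Choose $t_k\downarrow0$ so that, with $x^k=x(t_k)$ and $c_k=1/\|\nabla\Psi(x^k)\|\to\infty$, the unit vectors $c_k\nabla\Psi(x^k)$ converge to some $\nu$. Then $\nu^T(z-\bar x)>0$. For $f=-\nu^T(x-\bar x)+\theta\|x-\bar x\|^2$ with small $\theta>0$, we have $f(z)<f(\bar x)$ and $\nabla f(x^k)+c_k\nabla\Psi(x^k)\to0$. □

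*Remark 1* The safeguarded method of [17] may keep $c_k$ eventually constant. Its progress test then forces $\max\{g_j(x^k),-\lambda_j^k/c_k\}\to0$, so $e_j^k\to0$ along the subsequence whenever $g_j(\bar x)<0$. This was the only use of $c_k\to\infty$ in part (i), which therefore covers that case too.

## 4 Characterization of convergence to global solutions

This section identifies the constraints and the NCP functions for which local solves suffice. We call $\phi$ *adequate* for given constraints if, for every convex continuously differentiable $f$, every feasible limit point of every run with bounded multipliers is a global solution of MPCC. The relevant condition on the constraints is

$$R(w)=R(z)\quad\text{for all }w,z\in S.\tag{14}$$

**Theorem 2** *Consider constraints that satisfy Assumption 1.*

(i) *If (14) holds, every flat NCP function is adequate.*

(ii) *If (14) fails, no regular NCP function is adequate. For $\phi^{\rm KYF}$, the failing run can be chosen to consist of exact local minimizers of the subproblems.*

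(iii) *If $\phi$ is regular but not flat, there is a two-variable LCP with a skew-symmetric matrix for which (14) holds and $\phi$ is not adequate.*

*Proof* Part (i) and the first claim of (ii) follow from Theorem 1.

For the second claim of (ii), Case 1 of the preceding proof supplies local minimizers unless $S\subseteq R(y)$ for all $y\in S$. Assume the latter and take $\bar x,z,w,i,x(t)$ as in Case 2. Then $H_i=0$ on $S$, because $S\subseteq R(z)$. For $\varepsilon,\rho>0$ and $N\ge\max\{1,G_i(w)\}$, put

$$f=-H_i-\varepsilon G_i+\|x-\bar x\|^2,\qquad c=\rho^{1-4p}.$$

Let $x_\rho$ minimize $f+c\Psi$ over $\{x\in X:G_i(x)\le N\rho\}$. By (13), the value at $x(\theta\rho)$, $0<\theta\le1$, is at most $\rho(-\theta H_i(w)+C\theta^{4p})+C\rho^2$. Fixing a small $\theta$, we see that the minimum is at most $-\gamma\rho$ for small $\rho$, where $\gamma>0$ does not depend on $\varepsilon$ or $N$.

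At a point with $G_i=N\rho$, write $H_i=s\rho$. There

$$f+c\Psi\ge\rho\left(-\varepsilon N-s+\tfrac12[Ns]_+^{2p}\right)\ge-\rho\,(\varepsilon N+2/N).$$

Choose $N$ and then $\varepsilon$ so that $\varepsilon N+2/N<\gamma$. Then $G_i(x_\rho)<N\rho$, so $x_\rho$ is a local minimizer over $X$.

Since $f$ is coercive and $f(x_\rho)+c\Psi(x_\rho)\le0$, the points $x_\rho$ are bounded. Each limit point $x$ as $\rho\downarrow0$ lies in $S$ and has $G_i(x)=H_i(x)=0$ and $f(x)\le0$. Hence $x_\rho\to\bar x$. This point is not optimal, because $[\bar x,z]\subseteq S$ and $\nabla f(\bar x)^T(z-\bar x)=-\varepsilon G_i(z)<0$.

(iii) Since (2) fails, there are $\sigma\in\{-1,1\}$ and $t_k\downarrow0$ with $\psi(1,\sigma t_k)\le CD(t_k)$. Let

$$X=\mathbb R^2,\qquad G(x)=x,\qquad H(x)=(\sigma x_2,\ 1-\sigma x_1).\tag{15}$$

The matrix is skew-symmetric, so (14) holds by Lemma 3 below. The points $\bar x=0$ and $z=(1,0)$ are feasible.

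At $x^k=(t_k,\sigma t_k)$ the two pairs are $(t_k,t_k)$ and $(\sigma t_k,1-\sigma t_k)$. In the notation of Lemma 2, $\alpha_1=\beta_1$ lies between $D(t_k)/t_k$ and $KD(t_k)/t_k$. By (7) and (A3), $\alpha_2=O(D(t_k)/t_k)$ and $\beta_2=O(D(t_k))$. Since

$$\nabla\Psi(x^k)=(\alpha_1-\sigma\beta_2,\ \sigma\beta_1+\alpha_2),$$

a subsequence of the normalized gradients converges to a vector $\nu$ with $\nu^Tz>0$. We conclude as in Case 2 of the proof of Theorem 1. □

Condition (14) does not imply that solutions are strongly stationary. It holds for minimizing $-x$ with $G(x)=H(x)=x\in\mathbb R$, whose solution is not.

The next example shows that the familiar NCP functions fail even if multipliers are used and exact local minimizers are computed.

*Example 1* Take (15) with $\sigma=1$, so that $S=[0,1]\times\{0\}$. Let $f=-T(\varepsilon x_1+x_2)$ with $T,\varepsilon>0$. The origin is M-stationary, and it is the worst feasible point. Let $\phi$ be $\phi^{\rm FB}$ or $\min\{a,b\}$, and fix a bound on $\|\mu\|$. With $\tau=T/c$ and $\Phi_\tau(\xi)=\Phi(\tau\xi)/\tau$, the Lagrangian at $x=\tau\xi$ satisfies

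$$\frac L{T\tau}=-\varepsilon\xi_1-\xi_2+\tfrac12\|\Phi_\tau(\xi)\|^2-\frac{\mu^T\Phi_\tau(\xi)}T.$$

As $c\to\infty$, $\Phi_\tau(\xi)\to(\phi(\xi_1,\xi_2),\xi_2)$ uniformly on bounded sets. The function $-\xi_2+\frac12\xi_2^2+\psi(\xi_1,\xi_2)$ has the unique minimizer $(0,1)$. Any sufficiently small continuous perturbation of it on the unit disk around $(0,1)$ thus attains its minimum inside the disk. Fix $\varepsilon$ small and $T$ large. Then, for all admissible $\mu$ and all large $c$, $L$ has a local minimizer within $O(1/c)$ of the origin.

Mangasarian's functions with $\theta(t)=\frac12t|t|$ and $\theta(t)=t^3$ (see [17]) are positively homogeneous of degrees $s=2$ and $s=3$. For them, replace the second pair by $(-x_2,-x_2)$ and let $X=\{x:x_1\le1\}$. This leaves $S$ unchanged and preserves (14). The same argument applies with $\tau=(T/c)^{1/(2s-1)}$ and the limit function $-\xi_2+\psi(-\xi_2,-\xi_2)+\psi(\xi_1,\xi_2)$.

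## 5 Unbounded multipliers

We turn to the other two strategies of [17], conditional multiplier updating and penalty updating based on the multipliers. When $c_k\to\infty$, both enforce $(\mu^k,\lambda^k)/\sqrt{c_k}\to0$, however the subproblems are solved [17, Lemma 2 and (41)–(42)]. Since $\phi^{\rm KYF}\ge0$, the update $\mu^{k+1}=\mu^k-c_k\Phi(x^k)$ preserves $\mu^k\le0$.

**Theorem 3** *For $\phi=\phi^{\rm KYF}$, Theorem 1(i) remains valid if boundedness of the multipliers is replaced by $\mu^k\le0$ and $(\mu^k,\lambda^k)/\sqrt{c_k}\to0$.*

*Proof* Pass to a subsequence with $x^k\to\bar x$ and drop the index $k$. Put $\pi=c\Phi(x)-\mu\ge c\Phi(x)\ge0$ and $\ell=[\lambda+cg(x)]_+$. By (8), there is

$$V\in\Phi'(x)^T\pi+\sum_j\ell_j\nabla g_j+N_X(x)\quad\text{with}\quad V\to-\nabla f(\bar x).$$

We have $\ell^Tg(x)\ge c\|[g(x)]_+\|^2-\|\lambda\|^2/(4c)$. Hence, for $w\in S$,

$$V^T(x-w)\ge\sum_i\pi_i\left[(a_i-G_i(w))\phi_a+(b_i-H_i(w))\phi_b\right]+c\|[g(x)]_+\|^2-o(1),\tag{16}$$

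where the derivatives are taken at $(a_i,b_i)=(G_i(x),H_i(x))$. Note that $a\phi_a+b\phi_b\ge p\phi$, and that $\phi_a,\phi_b\le0$ outside $\mathbb R^2_{++}$.

Take $w=\bar x$. For a biactive pair, the bracket is at least $p\Phi_i(x)$. If $G_i(\bar x)>0$, its first term is $o(1)\Phi_i(x)$ by (A3), and its second is at least $p\Phi_i(x)$. The case $H_i(\bar x)>0$ is symmetric. Since the left side of (16) tends to zero, $c\Psi(x)\to0$. Consequently $\pi/\sqrt c\to0$.

By (4), $x$ violates the constraints of $R(\bar x)$ by $O(\Psi(x)^{1/(2p)})$. If $G_i(z)>0$, Hoffman's bound therefore gives $|b_i|^p=O(\sqrt{\Psi(x)})$. Since $\phi_a=pa^{p-1}b^p$ on $\mathbb R^2_{++}$, we get $\phi_a(a_i,b_i)\le C\sqrt{\Psi(x)}$. The same bound holds for $\phi_b$ if $H_i(z)>0$. Now (16) with $w=z$ gives

$$V^T(z-x)\le C\,\frac{\|\pi\|}{\sqrt c}\,\sqrt{c\Psi(x)}+o(1)\to0.\qquad\square$$

## 6 Sufficient and monotone complementarity constraints

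In this section the only constraints are

$$y\ge0,\qquad F(y)\ge0,\qquad y^TF(y)=0,\tag{17}$$

with $y\in X=\mathbb R^m$. A matrix $M$ is *column sufficient* if $d_i(Md)_i\le0$ for all $i$ implies $d_i(Md)_i=0$ for all $i$. It is *sufficient* if $M$ and $M^T$ are both column sufficient [6]. Positive semidefinite matrices, symmetric or not, and $P$-matrices are sufficient.

**Assumption 2** System (17) has a solution, and either

(a) $F(y)=My+q$ with $M$ sufficient, or

(b) $F$ is real analytic and monotone on $\mathbb R^m$.

In both cases there is $\kappa\ge0$ such that, for all $y$ and $z$, the numbers $t_i=(y_i-z_i)(F_i(y)-F_i(z))$ satisfy

$$\sum_i[-t_i]_+\le(1+4\kappa)\sum_i[t_i]_+.\tag{18}$$

In case (a) this is Väliaho's theorem [23], and in case (b) one can take $\kappa=0$. Define

$$r(y)=\max_i\max\{[-y_i]_+,\ [-F_i(y)]_+,\ [y_iF_i(y)]_+\}.$$

The next two lemmas adapt standard arguments from the analysis of interior-point methods [9] and of merit functions [8,15], respectively.

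**Lemma 3** *Let Assumption 2 hold and let $z\in S$. For $y$ in a bounded set,*

$$z_i|F_i(y)|+F_i(z)|y_i|\le Cr(y),\qquad i=1,\ldots,m.\tag{19}$$

*In case* (a), *condition (14) holds.*

*Proof* We have $t_i=y_iF_i(y)-s_i$, where $s_i=z_iF_i(y)+F_i(z)y_i$. Since $|y_iF_i(y)|\le Cr(y)$ and $s_i\ge-Cr(y)$, each $t_i$ is at most $Cr(y)$. By (18), each $|t_i|$, and hence each $|s_i|$, is $O(r(y))$. At most one of $z_i$ and $F_i(z)$ is nonzero, so (19) follows.

In case (a), let $\bar y\in S$ and $w\in R(\bar y)$. At $y=\bar y+t(w-\bar y)$, $0<t\le1$, we have $r(y)=O(t^2)$. The left side of (19) is at least $t(z_iF_i(w)+F_i(z)w_i)$. Letting $t\downarrow0$ gives $w\in R(z)$. □

**Lemma 4** *Let Assumption 2 hold, with $\phi$ regular in case* (a) *and $\phi=\phi^{\rm KYF}$ in case* (b). *If $\nabla\Psi(y)=0$, then $y\in S$.*

*Proof* Write $\nabla\Psi(y)=\alpha+F'(y)^T\beta$, where $(\alpha_i,\beta_i)=\nabla\psi(y_i,F_i(y))$. By (A2), $\beta_i(F'(y)^T\beta)_i=-\alpha_i\beta_i\le0$. Since $F'(y)$ is sufficient, all products $\alpha_i\beta_i$ vanish.

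For $\phi^{\rm KYF}$, $\psi_a\psi_b>0$ wherever $\psi>0$, which settles case (b). In case (a), no pair lies in $\mathbb R^2_{++}$, so $\alpha,\beta\le0$. For $z\in S$ we then have

$$0=\alpha^T(y-z)+\beta^T(F(y)-F(z))\ge\alpha^Ty+\beta^TF(y)\ge\Psi(y).\qquad\square$$

**Theorem 4** *For a regular NCP function $\phi$, the following are equivalent:*

(i) *$\phi$ is flat;*

(ii) *for every solvable LCP (17) with a sufficient matrix and every convex $f$, each limit point of each run with bounded multipliers is a global solution.*

*Proof* Let $\phi$ be flat. Dividing (8) by $c_k$ shows that $\nabla\Psi$ vanishes at every limit point. Such a point is feasible by Lemma 4, and optimal by Lemma 3 and Theorem 2(i). The converse is Theorem 2(iii). □

For nonlinear $F$ we need a substitute for linearity. The following lemma is a counterpart, for monotone maps, of the faithful convexity of analytic convex functions [20].

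**Lemma 5** *Under Assumption 2(b), $F'(y)(z'-z)=F(z')-F(z)$ for all $z,z'\in S$ and all $y\in\mathbb R^m$.*

*Proof* Let $d=z'-z$. Then $0\le d^T(F(z')-F(z))=-z^TF(z')-z'^TF(z)\le0$. The nondecreasing analytic function $t\mapsto d^TF(z+td)$ is thus constant on $[0,1]$, and hence on $\mathbb R$.

Put $h(w)=d^T(F(z+w)-F(z))$. Monotonicity between $z\pm w$ and $z+td$ gives

$$w^TF(z-w)+t\,h(-w)\le w^TF(z+td)\le w^TF(z+w)-t\,h(w)\qquad(t\in\mathbb R).$$

Letting $t\to\pm\infty$ shows that $h(-w)=-h(w)$. It follows that $h(w)=-\lim_{t\to\infty}w^TF(z+td)/t$, so $h$ is linear. Thus $F'(y)^Td$ does not depend on $y$, and $d^TF'(y)d=h(d)=0$.

Since $F'(y)+F'(y)^T$ is positive semidefinite, this implies $F'(y)d=-F'(y)^Td$. So $F'(y)d$ is constant as well. Integration along $[z,z']$ identifies its value. □

**Proposition 1** *Let Assumption 2 hold and let $\phi=\phi^{\rm KYF}$ with $p=2$. For every $z\in S$ and every closed ball $B$ containing $z$, there are $C,\eta>0$ such that*

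$$\Psi(y)+\nabla\Psi(y)^T(z-y)\le C\|\nabla\Psi(y)\|^{1+\eta}\qquad(y\in B).\tag{20}$$

*Proof* Denote the left side by $\Delta(y)$ and let

$$\omega(s)=\max\{\Delta(y):y\in B,\ \|\nabla\Psi(y)\|\le s\}\ge0.$$

We claim that $\omega(s)=o(s)$ as $s\downarrow0$. By compactness and Lemma 4, it suffices to show that $\Delta(y)\le o(\|\nabla\Psi(y)\|)$ along any sequence $y\to\bar y\in S$. In case (a) this follows from Lemmas 2 and 3.

In case (b), Lemma 5 gives

$$\nabla\Psi(y)^T(z-\bar y)=\alpha^T(z-\bar y)+\beta^T(F(z)-F(\bar y)).$$

Suppose that $z_i>0$. Then either $\alpha_i\le0$, or $\alpha_i=2y_i^3F_i(y)^4\le Cr(y)^4\le C\Psi(y)$ by (19) and (4). If $\bar y_i>0$, then $|\alpha_i|\le C\Psi(y)$ by (A3). The terms in $\beta$ are bounded in the same way. Therefore

$$\Delta(y)\le C\Psi(y)+\|\nabla\Psi(y)\|\,\|y-\bar y\|.$$

We now use the Łojasiewicz inequality, as was done for sequential optimality conditions in [1]. Since $\Psi$ is continuously differentiable and subanalytic, $\Psi^\theta\le C\|\nabla\Psi\|$ near $\bar y$ for some $\theta\in(0,1)$ [5]. Hence $\Psi(y)\le o(\|\nabla\Psi(y)\|)$, and the claim follows.

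Because $B$ is compact, $\omega$ is globally subanalytic. Such a function of one variable either vanishes for small $s>0$ or is asymptotic to a multiple of a power of $s$ [24]. By the claim, the exponent exceeds $1$. Also $\omega(0)=0$ by Lemma 4. This proves (20) for small gradients, and enlarging $C$ covers the rest of $B$. □

## 7 Modified method with global search over the upper-level variables

We finally consider the program

$$\min\ f(u,y)\quad\text{s.t.}\quad u\in U,\ \ g(u,y)\le0,\ \ y\ge0,\ \ F(u,y)\ge0,\ \ y^TF(u,y)=0.\tag{21}$$

No convexity is required of $U$ or of the dependence on $u$.

**Assumption 3** The set $U$ is compact, and $f,g,F$ have locally Lipschitz derivatives. Problem (21) has a global solution $(u^*,y^*)$ such that $f(u^*,\cdot)$ and all $g_j(u^*,\cdot)$ are convex and $F(u^*,\cdot)$ satisfies Assumption 2.

Let $\phi=\phi^{\rm KYF}$ with $p=2$, and let $\Phi_i(u,y)=\phi(y_i,F_i(u,y))$. The side constraints receive the smaller penalty parameter $c_k'=\log c_k$:

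$$L_k(u,y)=f-(\mu^k)^T\Phi+\frac{c_k}2\|\Phi\|^2+\frac1{2c_k'}\left(\|[\lambda^k+c_k'g]_+\|^2-\|\lambda^k\|^2\right).$$

**Algorithm 2** (Global search in $u$, local solves in $y$)

*Step 0.* (Initialization) Choose $1<c_k\to\infty$ and positive $\epsilon_k,\delta_k$ with $\epsilon_k\to0$ and $c_k\delta_k\to0$. Choose compact boxes $T_1\subset\mathbb R^m$ and $T_2\subset\mathbb R^l_+$, and $(\mu^1,\lambda^1)\in T_1\times T_2$. Set $k=1$.

*Step 1.* (Local solves) Choose a finite set $U_k\subseteq U$ such that every point of $U$ is within $\delta_k$ of $U_k$. For each $u\in U_k$, find any $y_k(u)$ with $\|\nabla_yL_k(u,y_k(u))\|\le\epsilon_k$.

*Step 2.* (Selection) Let $(u^k,y^k)$ be a trial point $(u,y_k(u))$ with the least value of $L_k$.

*Step 3.* (Multiplier updating) Let $\mu^{k+1}$ and $\lambda^{k+1}$ be the projections of $\mu^k-c_k\Phi(u^k,y^k)$ onto $T_1$ and of $\lambda^k+c_k'g(u^k,y^k)$ onto $T_2$. Increase $k$ by one and return to Step 1.

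**Theorem 5** *Let Assumption 3 hold, and suppose that the trial points of Algorithm 2 stay in a bounded set. Then every limit point of $\{(u^k,y^k)\}$ is a global solution of (21).*

*Proof* Let $f^*=f(u^*,y^*)$. Choose $\hat u^k\in U_k$ within $\delta_k$ of $u^*$, and put $\hat y^k=y_k(\hat u^k)$. For $p=2$ the gradient of $\phi$ is locally Lipschitz. Hence, on bounded sets, $L_k$ and $\nabla_yL_k$ are Lipschitz with constant $O(c_k)$. Since $c_k\delta_k\to0$,

$$\nabla_yL_k(u^*,\hat y^k)\to0,\qquad L_k(u^k,y^k)\le L_k(u^*,\hat y^k)+o(1).\tag{22}$$

Fix $u=u^*$ and write $L_k(u^*,\cdot)=Q_k-(\mu^k)^T\Phi+c_k\Psi$, where $\Psi=\frac12\|\Phi\|^2$. The function $Q_k$ is convex, $Q_k(y^*)\le f^*$, and $\nabla Q_k(\hat y^k)=O(c_k')$. By (22),

$$\nabla\Psi(\hat y^k)=O(c_k'/c_k).$$

Lemma 4 now gives $\Phi(\hat y^k)\to0$. Since $\nabla\phi$ vanishes at the zeros of $\phi$, also $\Phi'(\hat y^k)\to0$. Thus $\nabla Q_k(\hat y^k)+c_k\nabla\Psi(\hat y^k)\to0$. By the convexity of $Q_k$ and Proposition 1,

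$$\begin{aligned}L_k(u^*,\hat y^k)&\le Q_k(y^*)+\nabla Q_k(\hat y^k)^T(\hat y^k-y^*)+c_k\Psi(\hat y^k)+o(1)\\&\le f^*+c_k\left[\Psi(\hat y^k)+\nabla\Psi(\hat y^k)^T(y^*-\hat y^k)\right]+o(1)\\&\le f^*+C(\log c_k)^{1+\eta}c_k^{-\eta}+o(1)=f^*+o(1).\end{aligned}$$

Combine this with (22) and complete the squares in $L_k$. Since the multipliers are bounded,

$$f(u^k,y^k)+\frac{c_k}2\left\|\Phi(u^k,y^k)-\frac{\mu^k}{c_k}\right\|^2+\frac{c_k'}2\left\|\left[g(u^k,y^k)+\frac{\lambda^k}{c_k'}\right]_+\right\|^2\le f^*+o(1).$$

The values $f(u^k,y^k)$ are bounded and $c_k,c_k'\to\infty$. Every limit point is therefore feasible and has objective value at most $f^*$. □

*Remark 2* The boundedness hypothesis holds under the following conditions: $f$ is bounded below; each $F(u,\cdot)$, $u\in U$, is monotone and has a point $\tilde y>0$ with $F(u,\tilde y)>0$; and the local solver descends from a fixed starting point. Indeed, $L_k=O(c_k)$ at the trial points, so $\Phi$ is bounded there. By (4), $y$ and $F(u,y)$ are bounded below and $y^TF(u,y)$ is bounded above. The inequality
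$$y^TF(u,\tilde y)+\tilde y^TF(u,y)\le y^TF(u,y)+\tilde y^TF(u,\tilde y)$$
then bounds $y$, uniformly in $u$ by compactness.

*Remark 3* Solving the lower level exactly at the points of $U_k$ would not give Theorem 5. For $U=[-1,1]$, $F(u,y)=u^2$ and $f=(y-1)^2$, the optimal value is $0$. Every $u\ne0$, however, forces $y=0$ and $f=1$.

The last example shows that Theorem 5 fails for $C^\infty$ monotone maps, even if $U$ is a single point and $g$ is absent.

*Example 2* Let $y^0=(2,2)$ and $t(y)=\|y-y^0\|^2-1$. Put $E(t)=e^{-1/t}$ for $t>0$ and $E(t)=0$ otherwise. The map $F_0(y)=E(t(y))(y-y^0)$ has Jacobian $F_0'(y)\succeq E(t(y))I$. Let $t_k=2^{-k}$ and $y^k=y^0+\sqrt{(1+t_k)/2}\,(1,1)$ for $k\ge1$. Take a smooth $\chi\ge0$ that is supported in the unit disk and equals $1$ near $0$, and set

$$b_k(y)=E(t_k)\,t_k^3\sqrt{t_k^{12}+(y_1-y_1^k)^2}\ \chi\!\left(\frac{y-y^k}{t_k^2}\right),\qquad F=F_0+\sum_{k\ge k_0}\nabla b_k.$$

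For large $k_0$ the supports are disjoint and lie outside the disk $\{t(y)\le0\}$. Each derivative of $b_k$ tends uniformly to zero faster than any power of $t_k$, so $F$ is $C^\infty$. On the support of $b_k$ we have $E(t(y))\ge E(t_k)/C$ and $\nabla^2b_k\succeq-Ct_kE(t_k)I$. Hence $F$ is monotone if $k_0$ is large. The disk consists of solutions of (17).

At $y^k$, the two pairs $(y_i,F_i)$ coincide and are positive, and
$$F'(y^k)=E(t_k)t_k^{-3}\left(\operatorname{diag}(1,0)+O(t_k)\right).$$
Thus $\beta_1=\beta_2>0$ and $\alpha_i=O(\beta_1E(t_k))$, so the normalized gradients of $\Psi$ at $y^k$ tend to $(1,0)$. Take $f=-y_1$, zero multipliers and $c_k=1/\|\nabla\Psi(y^k)\|$. Then $\nabla_yL_k(y^k)\to0$, but $y^k$ converges to $y^0+(1,1)/\sqrt2$, which is worse than the feasible point $(3,2)$.

## 8 Concluding remarks

The choice of NCP function does not affect convergence when the subproblems are solved globally, but it decides convergence when they are solved locally. For affine constraints, bounded multipliers and regular NCP functions, condition (14) identifies the problems on which feasible limit points can be guaranteed optimal for all convex objectives. Condition (2) identifies the functions that deliver this guarantee on all such problems. Under the hypotheses of Theorem 5, the global search can be confined to the upper-level variables.

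The results are asymptotic, and we have not bounded the work needed to reach a given accuracy. It also remains open whether Theorem 5 extends to KKT systems of analytic convex programs, whose maps are in general monotone only for nonnegative lower-level multipliers.
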